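\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}

\title{A Short Convergence Analysis of DDPM via an Energy Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

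\begin{document}
\maketitle

\begin{abstract}
The Denoising Diffusion Probabilistic Model (DDPM) turns Gaussian noise into an approximate sample from a distribution on $\R^d$ by $T$ score-driven steps. Jiao, Zhou and Li proved that, with accurate scores, its error in KL divergence is $O(d\min\{d,L^2\}\log^4T/T^2)$, where $L$ is a non-uniform Lipschitz constant of the scores.

We give a short, self-contained proof of this theorem. The discretization error is controlled by the mean squared acceleration of the probability flow, which earlier proofs split into parts and estimate part by part. Left whole, it equals a total derivative in the noise level plus the expected trace of the cubed Hessian of the log-density. Two integrations by parts in the noise level then bound it. The same argument gives the stronger rate
$$O\Big(\frac{dL\log^3T}{T^2}\Big),$$
and since $L\le 8d$ for every target, this one estimate covers both branches of the minimum.
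\end{abstract}

\section{Introduction}

A diffusion model \citep{ho2020,song2021} is built from two Markov chains on $\R^d$. The forward chain $X_0\to\cdots\to X_T$ corrupts a sample $X_0\sim p_{\mathsf{data}}$ until it is nearly standard Gaussian. The sampler $Y_T\to\cdots\to Y_1$ starts from Gaussian noise and uses estimates of the scores $\nabla\log p_{X_t}$ to undo the corruption. For the DDPM sampler, the basic problem is to bound the distance between the laws of $Y_1$ and $X_1$ in terms of $d$ and $T$.

Comparing the sampler with the exact reverse diffusion gives polynomial guarantees \citep{chen2023sampling}, and a Kullback--Leibler (KL) rate of $\widetilde O(d/T)$ without smoothness assumptions \citep{benton2024}; here $\widetilde O$ suppresses logarithmic factors. \citet{liyan2024} reached $\widetilde O(d/T)$ in total variation (TV), and \citet{jain2025} reached $\widetilde O(d^2/T^2)$ in KL for a closely related update. \citet{jiao2025} then proved the KL rate $\widetilde O(d\min\{d,L^2\}/T^2)$ for DDPM, where $L$ bounds the normalized Jacobian of the score with high probability. More recently, \citet{aghapour2026} gave a direct one-step analysis in TV, and \citet{chen2026} obtained high-accuracy guarantees with square-root dependence on $d$, under a related Lipschitz condition, for a sampler that includes a rejection step.

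The proof of \citet{jiao2025} is long. It uses two auxiliary time grids, a formula for the time derivative of the posterior mean, a typical set for the density, two case distinctions on the size of $L$, and several estimates from \citet{liyan2024} and \citet{li2024sharp}. We therefore ask:
\begin{itemize}
\item[] \emph{Is there one short calculation that explains this rate for all values of $L$?}
\end{itemize}

\paragraph{Main contributions.}
We give such a calculation. It proves the following statement, made precise in Section~\ref{sec:theory}.

\begin{theorem*}[Informal]
With accurate scores, DDPM has KL error $O(dL\log^3T/T^2)$. Moreover $1\le L\le 8d$, so the error is $O(d\min\{d,L^2\}\log^3T/T^2)$.
\end{theorem*}

The proof relates to earlier work as follows.
\begin{enumerate}
\item \textbf{What is retained.} We compare a DDPM step with an exact probability flow step followed by fresh noise. This device is used by \citet{lijiao2024}, \citet{jain2025} and \citet{jiao2025}, and has a precursor in \citet{chen2023ode}. It reduces the problem in a few lines to bounding the acceleration of the flow, which is where the difficulty lies.

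\item \textbf{What is simplified.} Let $g$ and $H$ be the gradient and Hessian of the log-density at noise variance $u$. The acceleration is a constant multiple of $\Delta g+Hg$, and
\begin{align}\label{eq:intro}
\E\|\Delta g+Hg\|_2^2=-\frac{\mathrm d}{\mathrm du}\E\|H\|_{\rm F}^2+\E\,\Tr(H^3).
\end{align}
This identity and a Gaussian moment bound replace the discretization analysis in Lemmas~2--6 of \citet{jiao2025}, including all the ingredients listed above. The closest earlier argument is that of \citet{jain2025}, who also arrive at $\Delta g+Hg$ and differentiate moments of $g$ and $H$ in time. They expand the square and estimate the resulting terms using higher moments of the score, and their bound does not improve when $L$ is small. We never expand the square. The constant $L$ enters only through the cubic term in \eqref{eq:intro}, and this is why it appears to the first power.

\item \textbf{Where the identity comes from.} Derivatives of Fisher information along the heat flow are classical \citep{mckean1966,villani2000}; see also \citet{wang2024}. The first derivative, in an equivalent form, drives the analysis of \citet{benton2024}. Identity \eqref{eq:intro} amounts to the known formula for the second derivative \citep[see, e.g.,][Section~2]{zou2026} combined with the integrated Bochner formula \citep{bakry2014}, and we integrate it as in a standard time-weighted energy estimate for a parabolic equation. Our contribution is to observe that this gives the whole DDPM bound. We derive the identity directly and assume none of these results.
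\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:preliminary} defines the sampler, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:analysis} proves it using three short lemmas. Their proofs are in the appendix.

\section{Preliminary}\label{sec:preliminary}

We work in the setting of \citet{jiao2025}.

\paragraph{The forward process.}
Fix $T\ge2$ and $\alpha_1,\dots,\alpha_T\in(0,1)$, and put $\oa_t=\alpha_1\cdots\alpha_t$. The forward chain starts at $X_0\sim p_{\mathsf{data}}$ and evolves by $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}Z_t$, with independent standard Gaussian $Z_t$. Only its marginals matter here. For $Z\sim\mathcal N(0,I_d)$ independent of $X_0$, set
\begin{align*}
\overline X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,Z,\qquad 0<\tau<1,
\end{align*}
so that $X_t$ has the law of $\overline X_{1-\oa_t}$.

\paragraph{Score functions.}
We write $s_t^\star=\nabla\log p_{X_t}$ and $\overline s_\tau^\star=\nabla\log p_{\overline X_\tau}$. The sampler is given measurable estimates $s_t:\R^d\to\R^d$ of $s_t^\star$.

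\paragraph{DDPM sampler and learning rate schedule.}
With $Y_T,W_T,\dots,W_2$ independent standard Gaussian vectors, DDPM computes
\begin{align}\label{eq:DDPM}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\Big(Y_t+(1-\alpha_t)s_t(Y_t)+\sqrt{1-\alpha_t}\,W_t\Big),\qquad t=T,\dots,2.
\end{align}
The schedule may be any sequence that satisfies, for constants $c_0,c>0$,
\begin{align}\label{eq:schedule}
\oa_T\le T^{-c_0},\qquad 1-\alpha_1\le T^{-c_0},\qquad
\oa_{t-1}-\oa_t\le\frac{c\log T}{T}\,\oa_t(1-\oa_t)\quad(2\le t\le T).
\end{align}

\paragraph{Notation.}
The density of a random vector $X$ is $p_X$. We use $\KL(p\Vert q)=\int p\log(p/q)$ and $\TV(p,q)=\frac12\int|p-q|$. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A vector field $F$ has Jacobian $(\nabla F)_{ij}=\partial_jF_i$, and $\Delta F$ is taken coordinatewise.

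\section{Main theory}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{assu:moment}
For some constant $c_R>0$, we have $\E\|X_0\|_2^2\le T^{c_R}$.
\end{assumption}

\begin{definition}[Non-uniform Lipschitz constant]\label{def:L}
$L$ is the least number in $[1,\infty]$ for which
\begin{align*}
\mathbb P\big(\tau\|\nabla\overline s_\tau^\star(\overline X_\tau)\|_\op>L\big)\le d^{-4}\qquad\text{for all }\tau\in(0,1).
\end{align*}
\end{definition}

\begin{assumption}\label{assu:score}
The estimates used by the sampler have finite weighted error
\begin{align*}
\esc^2\coloneqq\frac1T\sum_{t=2}^T(1-\oa_t)\,\E\|s_t(X_t)-s_t^\star(X_t)\|_2^2.
\end{align*}
\end{assumption}

\subsection{Theory}\label{sec:theory}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{assu:moment} and~\ref{assu:score} hold, and let the schedule satisfy \eqref{eq:schedule} with $c_0\ge c_R+2$ and $T\ge4c\log T$. Then $L\le8d$, and the sampler \eqref{eq:DDPM} obeys
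\begin{align}\label{eq:main}
\KL(p_{X_1}\Vert p_{Y_1})\le\frac{C\,dL\log^3T}{T^2}+c\,\esc^2\log T.
\end{align}
In particular,
\begin{align}\label{eq:original}
\TV(p_{X_1},p_{Y_1})\le\sqrt{\tfrac12\KL(p_{X_1}\Vert p_{Y_1})}
\le\frac{C'd^{1/2}\min\{d^{1/2},L\}\log^2T}{T}+C'\esc\log^{1/2}T.
\end{align}
The constants $C$ and $C'$ depend only on $c$.
\end{theorem}

Inequality \eqref{eq:original} is Theorem~1 of \citet{jiao2025}. Inequality \eqref{eq:main} saves a logarithm and replaces $\min\{d,L^2\}$ by $L$. Thus, with exact scores, $\widetilde O(\sqrt{dL}/\varepsilon)$ steps give KL error $\varepsilon^2$. For $L=\sqrt d$, for example, this is $\widetilde O(d^{3/4}/\varepsilon)$ in place of $\widetilde O(d/\varepsilon)$.

\begin{remark}
Our statement spells out three conventions on which the proof of \citet{jiao2025} also relies. That proof assumes $T\ge6c\log T$. It needs $c_0$ large enough relative to $c_R$ to make the initialization error $O(T^{-10})$, whereas we ask only for $O(d/T^{2})$. Finally, it sums the score error over $t=2,\dots,T$, the indices at which \eqref{eq:DDPM} calls the estimates, although the assumption there is printed with $t=1,\dots,T-1$. We require no relation between $T$ and $d$.
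\end{remark}

\section{Analysis}\label{sec:analysis}

We rescale so that the forward marginals solve the heat equation. For $u>0$, let $q_u$ be the density of $U_u\coloneqq X_0+\sqrt uZ$, and define
\begin{align*}
g_u=\nabla\log q_u,\qquad H_u=\nabla^2\log q_u,\qquad \E_uf=\int f(u,x)q_u(x)\dd x.
\end{align*}
We drop the subscript on $g$ and $H$ when no confusion can arise. Put
\begin{align*}
\delta=\frac{c\log T}{T}\le\frac14,\qquad v_t=\frac{1-\oa_t}{\oa_t},\qquad h_t=v_t-v_{t-1}=\frac{1-\alpha_t}{\oa_t}.
\end{align*}
Dividing the last condition of \eqref{eq:schedule} by $\oa_{t-1}$ gives $1-\alpha_t\le\delta(1-\oa_t)$, that is,
\begin{align}\label{eq:step}
h_t\le\delta v_t,\qquad 2\le t\le T.
\end{align}
The vector $X_t/\sqrt{\oa_t}$ has density $q_{v_t}$, so $g_{v_t}(x)=\sqrt{\oa_t}\,s_t^\star(\sqrt{\oa_t}\,x)$. In terms of $\widehat g_t(x)\coloneqq\sqrt{\oa_t}\,s_t(\sqrt{\oa_t}\,x)$ and $V_t\coloneqq Y_t/\sqrt{\oa_t}$, the sampler \eqref{eq:DDPM} reads
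\begin{align}\label{eq:V}
V_{t-1}=V_t+h_t\widehat g_t(V_t)+\sqrt{h_t}\,W_t.
\end{align}

\paragraph{Step 1. comparing with a chain that has the exact marginals.}
The probability flow and the derivative along it are
\begin{align}\label{eq:flow}
\dot x_u=-\tfrac12g_u(x_u),\qquad \D\coloneqq\partial_u-\tfrac12\,g\cdot\nabla.
\end{align}
Let $\mathcal P$ be the set of polynomials in the entries of $g$ and their spatial derivatives of all orders. The next lemma collects the standard facts that justify our calculations; see Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
For any $v>0$ and $x\in\R^d$, the ODE in \eqref{eq:flow} with $x_v=x$ has a unique solution $x_u=\Phi_{v\to u}(x)$ on $(0,\infty)$. If $x\sim q_v$, then $\Phi_{v\to u}(x)\sim q_u$. For every $f\in\mathcal P$, the function $u\mapsto\E_uf$ is finite and continuously differentiable, and
\begin{align}\label{eq:rules}
\frac{\mathrm d}{\mathrm du}\E_uf=\E_u[\D f],\qquad \E_u[\partial_jf+g_jf]=0\quad(1\le j\le d),
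\end{align}
where $g_j$ is the $j$-th coordinate of $g$.
\end{lemma}

Let $r_t=v_t-2h_t$, so that $r_t\ge v_t/2$ by \eqref{eq:step}. Consider the Markov chain
\begin{align}\label{eq:Vhat}
\widehat V_T\sim q_{v_T},\qquad \widehat V_{t-1}=\Phi_{v_t\to r_t}(\widehat V_t)+\sqrt{h_t}\,W_t,
\end{align}
with $\widehat V_T$ independent of the $W_t$. The flow lowers the noise variance by $2h_t$ and the Gaussian term raises it by $h_t$. Hence $\widehat V_t\sim q_{v_t}$ for all $t$, by induction.

The transitions \eqref{eq:V} and \eqref{eq:Vhat} are both Gaussian with covariance $h_tI_d$. From a point $x$, their means differ by $\xi_t(x)+h_t(g_{v_t}-\widehat g_t)(x)$, where
\begin{align*}
\xi_t(x)\coloneqq\Phi_{v_t\to r_t}(x)-x-h_tg_{v_t}(x).
\end{align*}
Rescaling leaves KL divergence unchanged, so data processing and the chain rule give
\begin{align}
\KL(p_{X_1}\Vert p_{Y_1})
&\le\KL(p_{X_T}\Vert p_{Y_T})+\sum_{t=2}^T\frac{\E_{v_t}\|\xi_t+h_t(g_{v_t}-\widehat g_t)\|_2^2}{2h_t}\notag\\
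&\le\KL(p_{X_T}\Vert p_{Y_T})+\sum_{t=2}^T\frac{\E_{v_t}\|\xi_t\|_2^2}{h_t}+\delta T\esc^2.\label{eq:chain}
\end{align}
The second line uses $h_t\E_{v_t}\|g_{v_t}-\widehat g_t\|_2^2=(1-\alpha_t)\E\|s_t(X_t)-s_t^\star(X_t)\|_2^2$ and $1-\alpha_t\le\delta(1-\oa_t)$.

Define $A\coloneqq2\D g$. Solutions of \eqref{eq:flow} have acceleration $\ddot x_u=-\frac14A(u,x_u)$, and $\xi_t$ is the remainder in their first-order Taylor expansion at $v_t$:
\begin{align*}
\xi_t(x)=-\frac14\int_{r_t}^{v_t}(u-r_t)\,A\big(u,\Phi_{v_t\to u}(x)\big)\dd u.
\end{align*}
Since $\int_{r_t}^{v_t}(u-r_t)^2\dd u=8h_t^3/3$, Cauchy--Schwarz and Lemma~\ref{lem:flow} yield
\begin{align}\label{eq:local}
\frac{\E_{v_t}\|\xi_t\|_2^2}{h_t}\le\frac{h_t^2}{6}\int_{r_t}^{v_t}\E_u\|A\|_2^2\dd u.
\end{align}

\paragraph{Step 2. bounding the acceleration by an energy identity.}
Set
\begin{align*}
J(u)=\E_u\|g\|_2^2,\qquad K(u)=\E_u\|H\|_{\rm F}^2.
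\end{align*}
We need two exact identities and three elementary bounds, proved in Appendices~\ref{app:energy} and~\ref{app:moments}.

\begin{lemma}\label{lem:energy}
For every $u>0$,
\begin{align*}
K(u)=-J'(u)\qquad\text{and}\qquad \E_u\|A\|_2^2=-K'(u)+\E_u\Tr(H^3).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:moments}
We have $L\le8d$, and for every $u>0$,
\begin{align*}
J(u)\le\frac du\qquad\text{and}\qquad\E_u\Tr(H^3)\le\frac LuK(u)+\frac{102\,d}{u^3}.
\end{align*}
\end{lemma}

Fix $0<a<b$. We integrate the second identity of Lemma~\ref{lem:energy} against $(u-a)^2$ and integrate by parts twice, using $K=-J'$ the second time. Each time, the boundary term vanishes at $a$ and is nonpositive at $b$. Together with Lemma~\ref{lem:moments} and $u-a\le u$, this gives
\begin{align}
\int_a^b(u-a)^2\,\E_u\|A\|_2^2\dd u
&\le\int_a^b(u-a)^2\Big(-K'(u)+\frac LuK(u)+\frac{102\,d}{u^3}\Big)\dd u\notag\\
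&\le(L+2)\int_a^b(u-a)K(u)\dd u+102\,d\log\frac ba\notag\\
&\le(L+2)\int_a^bJ(u)\dd u+102\,d\log\frac ba\notag\\
&\le(L+104)\,d\log\frac ba.\label{eq:key}
\end{align}

\paragraph{Step 3. summing the errors.}
The intervals $[r_t,v_t]$ in \eqref{eq:local} overlap, so we fix $u$ and consider the indices $t$ with $u\in[r_t,v_t]$. For each of them $u\ge v_t/2$, and hence $h_t\le2\delta u$. The corresponding intervals $(v_{t-1},v_t)$ are disjoint, have lengths $h_t$, and lie in $[u-2\delta u,\,u+4\delta u]$. Therefore
\begin{align*}
\sum_{t:\,u\in[r_t,v_t]}h_t^2\le2\delta u\cdot6\delta u=12\delta^2u^2.
\end{align*}
Every $[r_t,v_t]$ is contained in $[v_1/2,v_T]$, and on that interval $u\le2(u-v_1/4)$. Summing \eqref{eq:local} and applying \eqref{eq:key} with $a=v_1/4$ and $b=v_T$, we get
\begin{align}\label{eq:sum}
\sum_{t=2}^T\frac{\E_{v_t}\|\xi_t\|_2^2}{h_t}\le2\delta^2\int_{v_1/2}^{v_T}u^2\,\E_u\|A\|_2^2\dd u\le8(L+104)\,d\,\delta^2\log\frac{4v_T}{v_1}.
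\end{align}
By \eqref{eq:step}, $v_t/v_{t-1}\le(1-\delta)^{-1}\le e^{2\delta}$, so $\log(v_T/v_1)\le2c\log T$.

For the initialization, note that $X_T$ given $X_0$ has law $\mathcal N(\sqrt{\oa_T}X_0,(1-\oa_T)I_d)$. Convexity of KL divergence gives
\begin{align}\label{eq:init}
\KL(p_{X_T}\Vert p_{Y_T})\le\frac{\oa_T}2\E\|X_0\|_2^2+\frac d2\big(-\oa_T-\log(1-\oa_T)\big)\le\frac{T^{c_R-c_0}+dT^{-2c_0}}2\le\frac d{T^2},
\end{align}
because $-z-\log(1-z)\le z^2$ on $[0,1/2]$. Inserting \eqref{eq:sum} and \eqref{eq:init} into \eqref{eq:chain}, we conclude that
\begin{align*}
\KL(p_{X_1}\Vert p_{Y_1})\le\frac d{T^2}+\frac{8c^2(L+104)\,d\log^2T}{T^2}\big(\log4+2c\log T\big)+c\,\esc^2\log T.
\end{align*}
As $L\ge1$ and $T\ge2$, this proves \eqref{eq:main}. Finally, $1\le L\le8d$ implies $L\le8\min\{d,L^2\}$, so \eqref{eq:original} follows from \eqref{eq:main} and Pinsker's inequality. \qed

\section{Discussion}

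The proof reduces the discretization error of DDPM to one quantity, $\E_u\Tr(H^3)$, integrated over noise levels. The other term in the energy identity contributes $O(d\log^3T/T^2)$ for every target. Any better bound on this cubic term would therefore carry over directly to the sampler.

Two results of \citet{gao2026} show the limits of the intermediate estimates. They construct targets with $L$ of order $d$, so the bound $L\le8d$ has the right order. They also show that the worst-case normalized mean squared acceleration at a single noise level has order $d^{5/2}$, so \eqref{eq:key} has no pointwise analogue of order $dL$. For Gaussian targets, where $L=1$, the lower bound in \citet[Theorem~2]{jiao2025} matches \eqref{eq:main} up to logarithms. We do not know whether the factor $L$ in \eqref{eq:main} is necessary when $L$ is large.

\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

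Let $\phi_u$ be the density of $\mathcal N(0,uI_d)$. The function $q_u(x)=\E\phi_u(x-X_0)$ is positive, is smooth in $(u,x)$, and solves $\partial_uq=\frac12\Delta q$. Equivalently,
\begin{align}\label{eq:heat}
\partial_u\log q=\tfrac12\big(\Tr(H)+\|g\|_2^2\big).
\end{align}

\paragraph{The flow.}
Since $\phi_u(y)$ is a decreasing function of $\|y\|_2$, the random variables $\|x-X_0\|_2$ and $\phi_u(x-X_0)$ have nonpositive covariance. Thus
\begin{align*}
u\|g_u(x)\|_2\le\frac{\E[\|x-X_0\|_2\,\phi_u(x-X_0)]}{\E\phi_u(x-X_0)}\le\|x\|_2+\E\|X_0\|_2.
\end{align*}
The vector field in \eqref{eq:flow} is therefore smooth with linear growth, locally uniformly in $u>0$, and generates a flow of diffeomorphisms on $(0,\infty)$. By \eqref{eq:heat}, $\frac{\mathrm d}{\mathrm du}\log q_u(x_u)=\frac12\Tr(H_u(x_u))$. By Liouville's formula, $\frac{\mathrm d}{\mathrm du}\log\det\nabla\Phi_{v\to u}(x)=-\frac12\Tr(H_u(x_u))$. Hence $q_u(\Phi_{v\to u}(x))\det\nabla\Phi_{v\to u}(x)=q_v(x)$, which says that $\Phi_{v\to u}$ carries $q_v$ to $q_u$.

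\paragraph{The rules \eqref{eq:rules}.}
For each multi-index $k$, differentiating the Gaussian kernel gives a polynomial $P_k$ such that
\begin{align}\label{eq:ratio}
\frac{\partial^kq_u(x)}{q_u(x)}=u^{-|k|/2}\,\E[P_k(Z)\mid U_u=x].
\end{align}
By Jensen's inequality, all moments of these ratios under $q_u$ are finite and locally bounded in $u$. Every $f\in\mathcal P$ is a polynomial in the ratios, so $\E_u|f|$ is locally bounded as well. The set $\mathcal P$ is closed under $\partial_j$ and, by \eqref{eq:heat}, under $\D$.

It follows that $fq_u$ and $\partial_j(fq_u)=(\partial_jf+g_jf)q_u$ are both integrable on $\R^d$, so the latter has integral zero. This is the second rule. For the first, integrate $\frac{\mathrm d}{\mathrm dw}f(w,x_w)=(\D f)(w,x_w)$ from $v$ to $u$ and average over $x_v\sim q_v$. Fubini's theorem gives $\E_uf-\E_vf=\int_v^u\E_w[\D f]\dd w$. The same formula for $\D f\in\mathcal P$ shows that the integrand is continuous. \qed

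\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Taking the gradient of \eqref{eq:heat} gives $2\partial_ug=\Delta g+2Hg$. Since $A=2\partial_ug-(g\cdot\nabla)g$ and $(g\cdot\nabla)g=Hg$, we obtain
\begin{align*}
A=\Delta g+Hg,\qquad\text{that is,}\qquad A_i=\sum_j(\partial_jH_{ij}+g_jH_{ij}).
\end{align*}
Let $F$ be a vector field with entries in $\mathcal P$. Apply the second rule of \eqref{eq:rules} to $f=H_{ij}F_i$ and sum over $i,j$ to get
\begin{align}\label{eq:ibp}
\E_u\langle A,F\rangle=-\E_u\langle H,\nabla F\rangle.
\end{align}
Also, differentiating $A=2\partial_ug-(g\cdot\nabla)g$ in space gives $\nabla A=2\D H-H^2$. Now use the first rule of \eqref{eq:rules}, followed by \eqref{eq:ibp} with $F=g$ and $F=A$ respectively:
\begin{align*}
J'&=\E_u\langle2\D g,g\rangle=\E_u\langle A,g\rangle=-\E_u\|H\|_{\rm F}^2,\\
K'&=\E_u\langle H,2\D H\rangle=\E_u\langle H,\nabla A\rangle+\E_u\Tr(H^3)=-\E_u\|A\|_2^2+\E_u\Tr(H^3).
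\end{align*}
These are the two identities. \qed

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Fix $u>0$, and evaluate $g=g_u$ and $H=H_u$ at $U_u$. For $\tau=u/(1+u)$ we have $\overline X_\tau=\sqrt{1-\tau}\,U_u$, and so $\tau\nabla\overline s_\tau^\star(\overline X_\tau)=uH$. Thus $L$ is the least number in $[1,\infty]$ with $\mathbb P(\|uH\|_\op>L)\le d^{-4}$ for all $u>0$.

In orders one and two, the polynomials in \eqref{eq:ratio} are the entries of $-Z$ and $ZZ^\top-I_d$. This gives Tweedie's formulas \citep{efron2011}:
\begin{align*}
\sqrt u\,g=-\E[Z\mid U_u],\qquad uH=\mathsf{Cov}(Z\mid U_u)-I_d.
\end{align*}
The first formula and Jensen's inequality give $uJ(u)\le\E\|Z\|_2^2=d$. In the second, the covariance is positive semidefinite with trace at most $M\coloneqq\E[\|Z\|_2^2\mid U_u]$. Hence
\begin{align*}
\|uH\|_\op\le\max\{1,M\},\qquad \Tr\big((uH)^3\big)\le M^3.
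\end{align*}
By the inequalities of Markov and Jensen, and since $\log d\le d/e$,
\begin{align*}
\mathbb P(M>8d)\le e^{-2d}\,\E e^{\|Z\|_2^2/4}=e^{-2d}2^{d/2}\le e^{-4d/e}\le d^{-4}.
\end{align*}
This proves $L\le8d$.

Finally, let $\mathcal B=\{\|uH\|_\op>L\}$. Outside $\mathcal B$ we have $\Tr(H^3)\le(L/u)\|H\|_{\rm F}^2$. On $\mathcal B$ we use $\Tr(H^3)\le M^3/u^3$, and Cauchy--Schwarz and Jensen give
\begin{align*}
\E[M^3\mathbf 1_{\mathcal B}]\le\big(\E\|Z\|_2^{12}\big)^{1/2}\,\mathbb P(\mathcal B)^{1/2}\le102\,d^3\cdot d^{-2},
\end{align*}
because $\E\|Z\|_2^{12}=d(d+2)\cdots(d+10)\le10395\,d^6$. Adding the two contributions yields $\E_u\Tr(H^3)\le LK(u)/u+102\,d/u^3$. \qed

\end{document}
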